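# Saturated Transformers are Subquadratic Threshold Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill, Sabharwal, and Smith (2022) proved that transformers with saturated attention and float values recognize only languages in $\mathsf{TC}^0$, and later work made the circuits uniform. These simulations compute all $n^2$ attention scores. We show that, with dot-product scores, much smaller circuits suffice. A saturated transformer over floats with head dimension $d\ge2$ has DLOGTIME-uniform constant-depth threshold circuits with $O(n^{2-2/(\lfloor d/2\rfloor+1)+\varepsilon})$ wires, for every $\varepsilon>0$. This is subquadratic for every $d$ and almost linear for $d\le3$, whatever the number of layers. We then drop the precision assumption. Saturated ReLU transformers with arbitrary real weights and embeddings, evaluated exactly, have non-uniform constant-depth threshold circuits with $O(n^{7+\varepsilon})$ wires. Both kinds of transformer are therefore strictly weaker than non-uniform $\mathsf{TC}^0$.

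## 1 Introduction

An upper bound on a neural architecture identifies tasks that no amount of training will teach it. For transformers, such bounds usually come from simulation by circuits. Hao et al. (2022) placed hard-attention transformers in $\mathsf{AC}^0$. Merrill et al. (2022) studied *saturated* attention, which averages over all positions tied for the highest score, and placed saturated transformers over floats in $\mathsf{TC}^0$.

Their theorem has since been sharpened in uniformity and precision. Strobl (2023) and Merrill and Sabharwal (2023a,b) obtained uniform circuits at logarithmic precision. Chiang (2025) obtained DLOGTIME-uniform circuits for saturated ReLU transformers in exact rational arithmetic. With polynomial padding, uniform $\mathsf{TC}^0$ is an exact characterization (Merrill and Sabharwal, 2025; Svete et al., 2026).

Without padding, the bound is believed to be loose (Altabaa et al., 2026). As Svete et al. (2026) observe, a transformer does only a quadratic amount of work, while a $\mathsf{TC}^0$ circuit may have any polynomial size. This raises the question of how large the simulating circuits must be. The simulations above spend at least $n^2$ wires on the scores. Chiang's exact simulation of $L$ layers has size $n^{O(L)}$.

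| Saturated transformer | Earlier upper bound | Wires in this paper |
|---|---|---|
| Floats, head dimension $\le3$ | uniform $\mathsf{TC}^0$, at least $n^2$ wires | $n^{1+\varepsilon}$, uniform |
| Floats, head dimension $d\ge4$ | uniform $\mathsf{TC}^0$, at least $n^2$ wires | $n^{2-2/(\lfloor d/2\rfloor+1)+\varepsilon}$, uniform |
| Exact arithmetic, ReLU | uniform $\mathsf{TC}^0$, size $n^{O(L)}$, rational parameters | $n^{7+\varepsilon}$, non-uniform, real parameters |

*Table 1: Constant-depth threshold circuits for saturated transformers. The uniform bounds assume a uniformly computable embedding.*

We prove two upper bounds, summarized in Table 1. The main one says that saturated transformers over floats with dot-product scores have uniform constant-depth circuits of *subquadratic* size. The second says that exact real-valued saturated transformers have constant-depth circuits whose size is one fixed polynomial.

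The exponent in the first bound is familiar from sequential algorithms. It arises for extreme-point problems in computational geometry (Agarwal et al., 1991). Gupta et al. (2025) computed softmax attention in time $\tilde O(n^{2-1/d})$, and Huang and Chen (2026) improved this to match the geometric bounds for maximum inner product. We claim no new running time. Our contribution is to reach this exponent deterministically, in constant depth, and with wiring fixed before the input is seen, while resolving every tie exactly.

## 2 Roadmap

§3 defines the transformers we study, and §4 the circuits. In §5, we show that arbitrary scoring functions or arbitrary real embeddings force nearly quadratic size. This explains the hypotheses of the main theorem.

In §6, we build a circuit that settles most of the score matrix without computing its entries and divides the rest into smaller matrices. In §7, we apply it a constant number of times to prove the main theorem. Finally, §8 treats real values.

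## 3 Definitions and Notation

The input is a string $w\in\Sigma^n$. Logarithms are in base 2.

### 3.1 Datatypes

We use the floats $\mathbb F$ of Merrill et al. (2022): rationals whose denominator is a power of 2. The size of a float is the number of bits used to write its numerator and denominator. Addition and multiplication are exact. A function is *size-preserving* if the size of its output is at most linear in the size of its input.

Over floats, dividing by a positive integer $c$ means multiplying by a float $\rho(c)>0$. Merrill et al. fix one rule $\rho$. We allow any size-preserving rule computable in uniform $\mathsf{TC}^0$, which includes theirs. Over the reals, $\rho(c)=1/c$.

### 3.2 Transformers

A *saturated transformer* has $L$ layers, $H$ heads per layer, and width $m$, all independent of $n$. It computes as follows.

1. **Embedding Layer:** $x_{0,i}=\phi(w_i,i)$.
2. **Attention Head:** Let $\mathcal M_i$ be the set of positions $j$ that maximize $s_{\ell,h}(x_{\ell,i},x_{\ell,j})$. A *masked* head considers only $j\le i$. The head outputs
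$$o_{\ell,h,i}=\rho(|\mathcal M_i|)\sum_{j\in\mathcal M_i}x_{\ell,j}.$$
3. **Activation Block:** $x_{\ell+1,i}=f_\ell(x_{\ell,i},o_{\ell,1,i},\dots,o_{\ell,H,i})$.

The transformer accepts if a fixed affine function of $x_{L,1}$ is positive. Reading $x_{L,n}$ instead changes none of our results. Over floats, $\phi$, $s_{\ell,h}$ and $f_\ell$ are always assumed to be size-preserving.

**Definition 1 (Head dimension).** A transformer over $\mathbb F$ has *head dimension* $d$ if each scoring function has the form $s(x,x')=q(x)\cdot k(x')$ for size-preserving $q,k:\mathbb F^m\to\mathbb F^d$. It is *standard* if, in addition, all the functions $q$, $k$ and $f_\ell$ are computable in uniform $\mathsf{TC}^0$.

By appending a zero coordinate, we may assume $d\ge2$. Standard transformers may use affine maps, ReLU, and layer normalization with truncated division and square root (Hesse et al., 2002; Chiang, 2025).

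**Definition 2 (Real-valued transformer).** In a *real-valued* saturated transformer, the embedding $\phi(w_i,i,n)\in\mathbb R^m$ is an arbitrary function of the token, position and length. Scores are $q(x)\cdot k(x')$ for affine $q$ and $k$. Each $f_\ell$ is a composition of affine maps and ReLUs applied to single coordinates. All weights are arbitrary reals, and all arithmetic is exact.

This is the average-hard attention model of Barceló et al. (2024), with several heads.

## 4 Circuit Complexity

**Circuits.** A threshold circuit has NOT gates and unbounded fan-in AND, OR and majority gates. $\mathsf{TC}^0$ is the class computed by families of polynomial size and constant depth. $\mathsf{AC}^0$ is its analogue without majority gates. We measure size in *wires*, which also bounds the number of gates. For $W\ge n$, at most $2^{O(W\log W)}$ functions of $n$ bits have circuits with $W$ wires.

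**Uniformity.** By *uniform* we mean DLOGTIME-uniform: gates have names of $O(\log n)$ bits, and their types and connections can be decided in $O(\log n)$ time.

Uniform $\mathsf{TC}^0$ contains integer comparison, iterated addition, multiplication and division. It is closed under composition and under searching or counting over polynomially many candidates (Barrington et al., 1990; Hesse et al., 2002). In particular, it can solve linear systems of constant dimension by Cramer's rule.

## 5 Isn't Attention Inherently Quadratic?

With unrestricted scores or unrestricted precision it is, up to a logarithmic factor.

**Theorem 1.** *Each of the following recognizes some language that requires $\Omega(n^2/\log n)$ wires.*

*(a) A saturated transformer over $\mathbb F$ with general size-preserving scores. The language can be taken to have DNFs of width 2.*

*(b) A real-valued saturated transformer with one head whose scores are constant.*

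*Proof.* (a) For a graph $E$ on $\{2,3,\dots\}$, let $\mathcal L_E$ contain the binary strings with $w_i=w_j=1$ for some edge $\{i,j\}$. Set $\phi(w_i,i)=(w_i,i,[i=1])$. Let the score of $(i,j)$ be 2 if $\{i,j\}$ is an edge and $w_i=w_j=1$. Let it be 1 if $j=1$, and 0 otherwise. The third coordinate of the head output at $i$ vanishes exactly when some $j$ has score 2. The activation block records this bit. A second layer with constant scores tests whether any such bit is set.

Now include each edge independently with probability $1/2$. At length $n$, this selects uniformly among $2^{\binom{n-1}{2}}$ distinct functions. For a small constant $c>0$ and large $n$, the probability that $cn^2/\log n$ wires suffice is at most $2^{-n}$. By the Borel–Cantelli lemma, almost surely they suffice for only finitely many $n$.

(b) With $\phi(w_i,i,n)=\alpha_{n,i}w_i-\theta_n/n$, one average decides whether $\sum_i\alpha_{n,i}w_i>\theta_n$. There are $2^{\Omega(n^2)}$ such functions (Muroga, 1965). At each length, choose one that needs $\Omega(n^2/\log n)$ wires. ∎

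### 5.1 Discussion

A subquadratic simulation must therefore use both the form of the scores and a bound on precision. We will see that dot products over floats are enough.

## 6 Splitting the Score Matrix

Fix $d\ge2$ and put
$$D=\lfloor d/2\rfloor,\qquad \gamma=\frac{2D}{D+1}=2-\frac{2}{\lfloor d/2\rfloor+1}.$$
The construction has two constant parameters: an integer $J\ge1$, chosen first, and a small rational $\eta>0$, chosen second. Set
$$a=2^{\lceil\eta\log n\rceil},\qquad b=a^J.$$
**The exponent in $a^{O(1)}$ may depend on $d$ and $J$, but never on $\eta$.** Other constants, including depths, may depend on anything except $n$. We assume throughout that $n$ is large, since finitely many lengths can be hardwired.

### 6.1 Arrays

A *record* consists of a constant number of integers of $O(\log n)$ bits, so it has fewer than $a$ bits. An *array* is a list of records, some of which may be flagged as blank. Its length is a power of 2 and at most $n^{O(1)}$.

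A *local step* applies a fixed uniform $\mathsf{TC}^0$ function to an input padded to length $a^{O(1)}$. It has constant depth and costs $a^{O(1)}$ wires. Every circuit in this section consists of a constant number of stages of parallel local steps.

**Lemma 1.** *On an array of length $N$, each of the following takes $Na^{O(1)}$ wires.*

*(i) Sorting.*

*(ii) Summing.*

*(iii) Copying at most $N'\le N$ marked entries into an array of length $N'$, and later returning one record from each copy to its original slot.*

*Proof.* (i) We use columnsort (Leighton, 1985). It sorts a matrix with $c$ columns of length $N/c$, provided $c$ divides $N/c$ and $N/c\ge2(c-1)^2$. It consists of four rounds of sorting the columns, interleaved with a transposition, its inverse, a shift by half a column, and its inverse.

Take $c=2^{\lfloor(\log N-1)/3\rfloor}$, so that columns have length $O(N^{2/3})$. Sort the columns recursively until their length is at most $a$, where sorting is a local step. There are $O(1)$ levels, and each multiplies the total length by at most 8.

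(ii) Use a tree of fan-in $a$.

(iii) Attach slot numbers, sort the marked entries to the front, and take the first $N'$ entries, blanking the unmarked ones. To return, attach the new records to the sorted array and sort by slot number. ∎

### 6.2 Nets

Consider arrays of vectors in $\mathbb Z^{d+1}$, with blanks read as zero vectors. A *range* is a set $\{v:z\cdot v<0\}$ with $z\in\mathbb R^{d+1}$. Its *density* in an array is the fraction of entries it contains. A *$g$-net* of an array is a list of its entries that meets every range of density greater than $1/g$ (Haussler and Welzl, 1987).

The next proof adapts repeated sample reduction (Matoušek, 1995) and sampling with bounded independence (Goodrich and Ramos, 1997).

**Lemma 2.** *Let $g\le a^{O(1)}$ be a power of 2. Given an array of length $N$, we can compute a $g$-net with at most $ag$ entries using $Na^{O(1)}$ wires.*

*Proof.* **Short Arrays.** Let $X$ have length $s\le a^{O(1)}$, and let $1\le s'\le s$. We claim that a local step can select $s'$ entries of $X$, with repetition, so that every range satisfies
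$$|Y-s'\mu|\le a^{1/4}\max(1,s'\mu)^{1/2}.\tag{1}$$
Here $\mu$ is the density of the range in $X$, and $Y$ is the number of selected entries it contains.

We first list the subsets of $X$ cut out by ranges. If $A$ is such a subset, then the system
$$z\cdot v\le-1\quad(v\in A),\qquad z\cdot v\ge0\quad(v\in X\setminus A)$$
is feasible. A minimal face of its solution set is an affine subspace, obtained by turning some of the constraints into equations. Keep a maximal independent set of these equations, and complete it to a nonsingular system by setting coordinates of $z$ to zero. The solution cuts out $A$. So it suffices to try $(2s+d+1)^{d+1}=a^{O(1)}$ vectors $z$, each given by Cramer's rule.

Index $X$ by the field with $s$ elements. Select entries by evaluating a random polynomial of degree less than $2\kappa$ at $s'$ distinct points. Then $Y$ is a sum of $2\kappa$-wise independent indicators of mean $\mu$.

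Expand $\mathbb E(Y-s'\mu)^{2\kappa}$ in the centered indicators. A term vanishes unless each of its indices occurs at least twice. A remaining term with $j\le\kappa$ distinct indices has absolute value at most $\mu^j$, and there are $O((s')^j)$ such terms. The moment is therefore $O(\max(1,s'\mu)^\kappa)$. By Markov's inequality, (1) fails for a given range with probability $O(a^{-\kappa/2})$.

For a sufficiently large $\kappa$ that does not depend on $\eta$, some polynomial thus works for all ranges. A local step tests all $s^{2\kappa}$ polynomials and uses the first that works. Field elements have only $\log s$ bits, so an irreducible modulus and all remainders can be found by exhaustive search. This proves the claim.

**Long Arrays.** Put $s=a^4g^2$. While the array is longer than $s$, cut it into blocks of length $s$ and replace each block by $s/a$ selected entries. By (1), one round changes each density by at most
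$$a^{1/4}(s/a)^{-1/2}\le\frac1{ag}.$$
There are $O(1)$ rounds. Hence a range of original density greater than $1/g$ ends with density $\mu>1/(2g)$.

If at most $ag$ entries remain, output them all. Otherwise select $s'=ag$ of them. Then $s'\mu>a/2$, and (1) gives $Y>0$. ∎

### 6.3 Cones

Next we subdivide the cone defined by a net, using the bottom-vertex triangulation of Clarkson (1988). Ties prevent us from assuming general position.

We therefore count the pieces with the upper bound theorem of Billera and Ehrenborg (2000). It implies that a polytope has at most as many chains of faces as the cyclic polytope with the same dimension and number of vertices. The cyclic $\delta$-polytope with $f$ vertices is simplicial and has $O(f^{\lfloor\delta/2\rfloor})$ facets. By polarity, a polytope of dimension at most $d$ with at most $f$ facets has $O(f^D)$ chains of faces.

**Lemma 3.** *Let $R$ be a list of at most $r\le a^{O(1)}$ vectors in $\mathbb Z^{d+1}$, and let*
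$$C=\{u:u\cdot v\ge0\text{ for all }v\in R\}.$$
*A local step lists $O(r^D)$ tuples of linearly independent integer vectors in $C$, with entries of $O(\log n)$ bits, such that every $u\in C$ is a combination of one tuple with all coefficients positive.*

*Proof.* The empty tuple accounts for $u=0$. For each $\sigma\in\{-1,1\}^{d+1}$, let
$$P_\sigma=\Big\{p\in C:\ \sigma_\iota p_\iota\ge0\text{ for all }\iota,\ \ \sum_\iota\sigma_\iota p_\iota=1\Big\}.$$
This is a polytope of dimension at most $d$ with at most $r+d+1$ facets. Every nonzero vector of $C$ is a positive multiple of a point in some $P_\sigma$.

For a nonempty face $F$, let $z(F)$ be its lexicographically first vertex. Consider each chain $F_1\supsetneq\dots\supsetneq F_l$ of nonempty faces with $z(F_j)\notin F_{j+1}$ for all $j<l$. Output $(z(F_1),\dots,z(F_l))$, with each vector multiplied by a positive integer to clear denominators. There are $O(r^D)$ such chains.

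A face is the intersection of the polytope with its affine hull. So $z(F_j)$ lies outside the affine hull of the later vertices, and the tuple is affinely independent before scaling. It lies in a hyperplane that avoids the origin, so it is linearly independent.

Now let $p\in P_\sigma$, and let $F$ be the smallest face containing $p$. If $F$ is a vertex, we are done. Otherwise, follow the ray from $z(F)$ through $p$ to its last point $p'$ in $F$. Since $p$ is in the relative interior of $F$, it lies strictly between $z(F)$ and $p'$. The smallest face $F'$ containing $p'$ is a proper face of $F$. It does not contain $z(F)$, since it would then contain $p$. Induction on dimension, applied to $p'$, gives the required chain and positive coefficients.

Finally, each face is specified by making at most $d$ inequalities tight. A local step can therefore compute all vertices by Cramer's rule, compare faces through their vertex sets, and enumerate chains. It discards duplicates and numbers the remaining chains by counting. ∎

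### 6.4 One Split

Let $g$ be the least power of 2 with $g\ge(d+1)b$, and put $r=ag=O(ab)$. Let $U$ and $V$ be arrays of vectors. We write $U\times V$ for the set of pairs of their nonblank entries. A *rectangle* is a product of a set of entries of $U$ with a set of entries of $V$.

**Lemma 4.** *Let $U$ and $V$ have lengths $N\ge b^D$ and $M\ge b$. Let $R$ be a given $g$-net of $V$ with at most $r$ entries. Suppose that at most $N/b^D$ entries $u$ of $U$ have $u\cdot v<0$ for some $v\in R$. With $(N+M)a^{O(1)}$ wires, we can partition $U\times V$ into the following parts.*

1. *There are $O((ab)^D)$ **child** rectangles, each delivered as two arrays of lengths $N/b^D$ and $M/b$.*
2. *The remaining pairs are **settled** and satisfy $u\cdot v\ge0$. Those with $u\cdot v=0$ form $O((ab)^D)$ disjoint **tie** rectangles, each delivered as marks on $U$ and $V$.*

*Proof.* Apply Lemma 3 to $R$. Label each nonblank $u\in C$ with the first tuple $\Delta$ of which it is a positive combination. Let $U_\Delta$ be the set of entries labeled $\Delta$. Among the nonblank entries of $V$, define
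$$V_\Delta^-=\{v:z\cdot v<0\text{ for some }z\in\Delta\},\qquad V_\Delta^0=\{v:z\cdot v=0\text{ for all }z\in\Delta\}.$$
Each $z\in\Delta$ lies in $C$, so its range misses $R$. Hence
$$|V_\Delta^-|\le(d+1)M/g\le M/b.$$

**Settled Pairs.** These are the pairs with $u\in U_\Delta$ and $v\notin V^-_\Delta$ for some $\Delta$. Write $u=\sum_{z\in\Delta}\lambda_zz$ with all $\lambda_z>0$. Then
$$u\cdot v=\sum_{z\in\Delta}\lambda_z(z\cdot v)$$
is a sum of nonnegative terms. It vanishes exactly when $v\in V_\Delta^0$. The tie rectangles are thus $U_\Delta\times V^0_\Delta$.

**Children.** Let $K=O(r^D)$ be the number of tuples. Give all unlabeled entries one extra label, sort $U$ by label, and cut it into $b^D$ equal blocks. For each block, list the labels from that of its first entry to that of its last. The lists of consecutive blocks overlap in at most one label, so the lists have total length at most $K+b^D$.

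For each block and each tuple $\Delta$ on its list, create the child
$$(U_\Delta\cap\text{block})\times V_\Delta^-.$$
By hypothesis, at most $N/b^D$ entries of $U$ lie outside $C$. Cut $V$ into $b$ equal blocks and pair these entries with each block, creating $b$ more children. Every pair that is not settled now lies in exactly one child. Add blank children so that their number is a fixed power of 2 that is $O((ab)^D)$.

**Wires.** Each label takes one local step. One more local step computes the descriptions of all rectangles from the tuples and the block endpoints. Each description is sent to every entry, which decides by a local step whether it belongs to that rectangle. Lemma 1(iii) then extracts the children. Since there are $a^{O(1)}$ rectangles, the total is $(N+M)a^{O(1)}$ wires. ∎

## 7 Threshold Circuit Simulation

We state attention in a form suited to recursion. An *instance* consists of an array of *rows* $(q,t)$ and an array of *columns* $(k,y)$. Here $q,k\in\mathbb Z^d$, the integer $t$ is a *threshold*, and $y$ is an integer vector of constant length. The *answer* for a row is the pair
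$$t^*=\max\Big(t,\ \max_{(k,y)}q\cdot k\Big),\qquad Y^*=\sum_{(k,y):\ q\cdot k=t^*}y,$$
where blank columns are ignored. To *merge* several such pairs, take their largest first component and add the second components of the pairs that attain it.

**Lemma 5.** *Let $\varepsilon>0$, and let $S\le2n$ be a power of 2. Uniform constant-depth threshold circuits with $O(S^\gamma n^\varepsilon)$ wires compute all answers of an instance with $S$ rows and $S$ columns.*

*Proof.* Associate the vector $(q,t)$ with a row and the vector $(-k,1)$ with a column. Their dot product is the *slack* $t-q\cdot k$.

To *raise* the thresholds on a list of columns, replace each $t$ by the maximum of $t$ and that row's scores on the list. If the list is taken from the instance, this changes no answer. Afterward, every row has nonnegative slack with every column on the list. For a list of length $a^{O(1)}$, raising takes one local step per row.

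**Combining Answers.** Suppose we apply Lemma 4, with the rows on either side, and solve the children. For each tie rectangle, sum the vectors $y$ of its columns and send the sum to each of its rows. Let $Y_0$ be the total received by a row $(q,t)$.

The columns settled with this row have score at most $t$, and $Y_0$ is the sum over those with score exactly $t$. Every other column occurs with the row in exactly one child. So the row's answer is the merge of $(t,Y_0)$ with its answers in the children. By Lemma 1, this takes $a^{O(1)}$ wires per entry of the instance.

**Recursion.** If $S<b^{D+1}$, one local step solves the instance. Otherwise we split twice, exchanging the roles of rows and columns. This exchange is the usual use of duality in offline geometric searching.

*First split.* Compute a $g$-net $R$ of the columns and raise the thresholds on it. Apply Lemma 4 with $U$ the rows and $V$ the columns. Its hypothesis holds because no row has negative slack with $R$. Each child has $S/b^D$ rows and $N=S/b$ columns.

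*Second split.* In each child, compute an $(rb^D)$-net of the columns and raise the thresholds on it. By the net property, each row now has negative slack with at most $N/(rb^D)$ columns. Then compute a $g$-net $R$ of the rows. It has at most $r$ entries, so at most $N/b^D$ columns have negative slack with some row in $R$. We may therefore apply Lemma 4 with $U$ the columns and $V$ the rows.

Together, the two splits take $Sa^{O(1)}$ wires. They produce $O((ab)^{2D})$ instances, each with $S/b^{D+1}$ rows and $S/b^{D+1}$ columns.

**Size and Depth.** Level $\tau$ of the recursion exists only if $b^{(D+1)\tau}\le S$. There are thus $O(1)$ levels, and the depth is constant. The arrays at level $\tau$ have total length
$$O\Big((ab)^{2D\tau}\frac{S}{b^{(D+1)\tau}}\Big)
=O\big(b^{2D\tau/J}\,b^{(D-1)\tau}\,S\big)
=O\big(S^{2/J}\,S^{(D-1)/(D+1)}\,S\big)
=O(S^{\gamma+2/J}).$$
The circuit therefore has $S^{\gamma+2/J}a^{O(1)}$ wires. Choose $J\ge4/\varepsilon$. The exponent of $a$ is now fixed, so we can choose $\eta$ small enough that $a^{O(1)}=O(n^{\varepsilon/2})$.

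**Uniformity.** Every movement of data that depends on the input takes place inside a local step. The numbers and lengths of the arrays depend only on $n$ and $S$. Pad records to a length that is a power of 2. A local step is then named by its stage and a constant number of bit fields, which give its path in the recursion and its place in an array.

The wiring between stages only copies, drops or rearranges such fields, or adds the half-column offset of columnsort. It can therefore be checked in $O(\log n)$ time. Slot numbers are read from the names. Connections inside a local step can be checked in $O(\log n)$ time because that step is uniform. ∎

We can now prove the main theorem. A *position gate* evaluates one of the transformer's functions $\phi$, $q$, $k$ or $f_\ell$, with $O(\log n)$ input and output bits.

**Theorem 2.** *Let a saturated transformer over $\mathbb F$ have head dimension $d\ge2$, with any heads masked or unmasked. For every $\varepsilon>0$, its language is recognized by uniform constant-depth threshold circuits with $O(n)$ position gates and*
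$$O\big(n^{2-2/(\lfloor d/2\rfloor+1)+\varepsilon}\big)$$
*wires.*

*Proof.* As Merrill et al. (2022) showed, all values have size $O(\log n)$. Indeed, this bound survives both size-preserving functions and sums of $n$ floats, since denominators that are powers of 2 all divide the largest one. So for some $p=O(\log n)$, multiplying by $2^p$ turns every value, query and key into a vector of $O(\log n)$-bit integers.

**Attention Head.** Let the rows be the scaled queries, with a threshold below every possible score. Let the columns be the scaled keys, with $y_j=(2^px_{\ell,j},1)$. Pad both arrays with blanks to a power of 2, say $N\le2n$.

For an unmasked head, Lemma 5 gives each position the sum $\sum_{j\in\mathcal M_i}x_{\ell,j}$ and the count $|\mathcal M_i|$ exactly. Computing $\rho(|\mathcal M_i|)$, multiplying, and reducing to lowest terms takes polylogarithmically many wires per position.

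For a masked head, group the pairs $j<i$ by the longest common prefix of the $(\log N)$-bit expansions of $i-1$ and $j-1$. For each power of 2 with $S<N$, this gives $N/(2S)$ squares of side $S$. Apply Lemma 5 to every square. Each position merges its at most $\log N$ answers with the pair for $j=i$. Since $\gamma\ge1$, the total is
$$\sum_S O\big((N/S)\,S^\gamma n^\varepsilon\big)=O(n^{\gamma+\varepsilon}\log n).$$
Starting from a smaller $\varepsilon$ absorbs the logarithm. Including $\log S$ and the square's number in the gate names preserves uniformity.

**Feedforward.** The embeddings, queries, keys and activation blocks take $O(n)$ position gates in all. The final affine test takes polylogarithmically many wires. There are constantly many heads and layers, which completes the proof. ∎

**Corollary 2.1.** *A standard saturated transformer over $\mathbb F$ with head dimension $d$ has constant-depth threshold circuits with $O(n^{\gamma+\varepsilon})$ wires and no position gates. The circuits are uniform if $\phi$ is computable in uniform $\mathsf{TC}^0$.*

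*Proof.* A uniform $\mathsf{TC}^0$ function of $O(\log n)$ bits takes polylogarithmically many wires. An arbitrary size-preserving $\phi$ is, at each position, a table with $|\Sigma|$ entries of $O(\log n)$ bits. ∎

**Corollary 2.2.** *Some language with DNFs of width 2 is recognized by no standard saturated transformer over $\mathbb F$, whatever its embedding.*

*Proof.* Since $\gamma<2$, this follows from Corollary 2.1 and Theorem 1(a). ∎

### 7.1 Discussion

The exponent depends only on the head dimension. The number of layers, the number of heads and the width affect only constants. The depth of the circuit grows as $\varepsilon$ shrinks.

For $d\le3$, the bound $n^{1+\varepsilon}$ cannot be improved to $n^{1+o(1)}$. A head with score $j$ finds $n$. A head with constant scores returns $\rho(n)n$ and $\rho(n)\sum_iw_i$. From these, a uniform $\mathsf{TC}^0$ activation recovers $\sum_iw_i$ and its parity. But for every fixed depth there is a $\delta>0$ such that threshold circuits for parity need $\Omega(n^{1+\delta})$ wires (Impagliazzo et al., 1997). We do not claim that the exponent is optimal for $d\ge4$.

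The proof uses the exactness of float dot products in the model of Merrill et al. Rounding the scores can create further ties, and Theorem 2 does not cover that variant.

## 8 Beyond Floats, with Reals

A real parameter cannot be written into a circuit, and rounding it may destroy a tie. We instead keep all values symbolic and replace the reals only when deciding a sign.

The method goes back to the weight bound for threshold functions of Muroga et al. (1961). Maass (1997) used it to place constant-depth piecewise polynomial networks with real weights in $\mathsf{TC}^0$. A polynomial bound for our transformers could be derived from his theorem. The new point here is an exponent independent of the architecture. It is possible because saturated attention uses scores only for selection, so the values stay linear in the embeddings.

**Lemma 6.** *Let $\alpha\in\mathbb R^K$, and let $\Gamma$ be a positive integer. There is a vector $G\in\mathbb Z^K$, with entries at most $K!\,\Gamma^K$ in absolute value, such that $c\cdot G$ and $c\cdot\alpha$ have the same sign in $\{-,0,+\}$ for all $c\in\{-\Gamma,\dots,\Gamma\}^K$.*

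*Proof.* For each such $c$, impose $c\cdot z\ge1$, $c\cdot z=0$ or $c\cdot z\le-1$, according to the sign of $c\cdot\alpha$. A positive multiple of $\alpha$ satisfies these finitely many constraints. The constraint vectors include the unit vectors, so the feasible polyhedron has a vertex. Write that vertex by Cramer's rule and multiply it by the absolute value of the denominator. ∎

**Theorem 3.** *For every $\varepsilon>0$, the language of a real-valued saturated transformer is recognized by non-uniform constant-depth threshold circuits with $O(n^{7+\varepsilon})$ wires.*

*Proof.* Fix $n$, and let $\kappa$ be the number of affine maps in the transformer. Consider the formal products of at most $\kappa$ weights or biases and at most one of the $m|\Sigma|n$ embedding coordinates. There are $N=O(n)$ such products. Let $\xi\in\mathbb R^N$ list their values, with the empty product $\xi_1=1$ first.

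**Values.** After $\ell$ attention layers, we represent each scalar other than a score as
$$(A\cdot\xi)/(n!)^\ell,\qquad A\in\mathbb Z^N.$$
The circuit maintains the vectors $A$ as follows.

- An embedding coordinate is a unit vector selected by $w_i$.
- An affine map moves and adds coordinates, and adds a fixed vector for its bias.
- A ReLU keeps $A$ or replaces it by zero, according to the sign of $A\cdot\xi$.
- A head sums the vectors at the positions in $\mathcal M_i$ and multiplies by the integer $n!/|\mathcal M_i|$, read from a table. Values that bypass the heads are multiplied by $n!$.

Each of these constantly many operations multiplies the bound on the entries by $O(n!)$. So all entries have $O(n\log n)$ bits.

**Signs.** Let $A_{i,\iota}$ and $B_{j,\iota}$ represent coordinate $\iota$ of the query at $i$ and of the key at $j$. Up to a common positive factor, the score is
$$\sum_\iota A_{i,\iota}^{\top}(\xi\xi^\top)B_{j,\iota}.$$
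Also $A\cdot\xi=A^\top(\xi\xi^\top)e_1$, where $e_1$ is the first unit vector. Thus every score comparison, every ReLU and the final test asks for the sign of an integer linear form in the $N^2$ entries of $\xi\xi^\top$. The coefficients of these forms are bounded by some $\Gamma=2^{O(n\log n)}$, independently of the input.

Lemma 6 gives an integer $N\times N$ matrix $G$, with entries of $O(n^3\log n)$ bits, on which all such forms have the same signs. We hardwire $G$ in place of $\xi\xi^\top$. By induction over the operations, the circuit makes exactly the transformer's decisions, including its ties.

**Wires.** For any $\delta>0$, we can add $K$ integers of $B\ge\log K$ bits in constant depth with $O(KBn^\delta)$ wires, when $K$ and $B$ are polynomial in $n$. Cut the integers into digits of $\lceil\log K\rceil$ bits and sum each digit position by Lemma 1(ii). Each sum fits in two digits. So the sums at even positions concatenate into one integer, and those at odd positions into another. Two integers can be added in constant depth with $O(B^{1+\delta'})$ wires for every $\delta'>0$ (Chandra et al., 1985). Signed integers are handled in two's complement.

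Computing all the vectors $GB_{j,\iota}$, and then all scores, takes $O(n^3)$ multiplications of an $O(n\log n)$-bit integer by an $O(n^3\log n)$-bit integer. Each is a sum of shifted copies, of total length $O(n^4\log^2n)$. This stage therefore takes $O(n^{7+\varepsilon})$ wires. The $O(n^3)$ score comparisons take $O(n^{6+\varepsilon})$ wires. The ReLU tests and the updates of the vectors $A$ fit within the same bounds. ∎

**Corollary 3.1.** *Real-valued saturated transformers recognize a strict subclass of non-uniform $\mathsf{TC}^0$, and this subclass does not contain $\mathsf{AC}^0$.*

*Proof.* Monotone DNFs whose terms have exactly 8 variables compute $2^{\binom n8}$ distinct functions. At every large length, one of them requires $\Omega(n^8/\log n)$ wires. These form a language in $\mathsf{AC}^0$ that Theorem 3 excludes. ∎

### 8.1 Discussion

Non-uniformity is unavoidable in Theorem 3, because an arbitrary embedding can encode an undecidable set of lengths. By Theorem 1(b), the best exponent for this model lies between 2 and 7. Exact layer normalization is not covered, since it makes the values nonlinear in the embeddings.

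Corollaries 2.2 and 3.1 rest on counting and do not name an explicit language. They leave open the conjectured separation of transformers from *uniform* $\mathsf{TC}^0$.

## 9 Conclusion

The $\mathsf{TC}^0$ bound for saturated transformers can be replaced by explicit bounds on circuit size. Over floats, dot-product attention has uniform constant-depth circuits with fewer wires than the score matrix has entries, and almost linearly many when the head dimension is at most 3. Over the reals, one polynomial bounds the size for all saturated ReLU transformers, with no assumption on precision. It remains to find the best exponents in both settings, and to exhibit a language in uniform $\mathsf{TC}^0$ that exceeds them.

## References

P. Agarwal, H. Edelsbrunner, O. Schwarzkopf, and E. Welzl. 1991. Euclidean minimum spanning trees and bichromatic closest pairs. *Discrete & Computational Geometry*, 6.

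A. Altabaa, T. Schnabel, and K. Tomlinson. 2026. Putting transformer theories to the test. arXiv:2610.32104.

P. Barceló, A. Kozachinskiy, A. W. Lin, and V. Podolskii. 2024. Logical languages accepted by transformer encoders with hard attention. In *ICLR*.

D. A. M. Barrington, N. Immerman, and H. Straubing. 1990. On uniformity within $\mathsf{NC}^1$. *Journal of Computer and System Sciences*, 41.

L. Billera and R. Ehrenborg. 2000. Monotonicity of the cd-index for polytopes. *Mathematische Zeitschrift*, 233.

A. Chandra, S. Fortune, and R. Lipton. 1985. Unbounded fan-in circuits and associative functions. *Journal of Computer and System Sciences*, 30.

D. Chiang. 2025. Transformers in uniform $\mathsf{TC}^0$. *TMLR*. arXiv:2409.13629.

K. Clarkson. 1988. A randomized algorithm for closest-point queries. *SIAM Journal on Computing*, 17.

M. Goodrich and E. Ramos. 1997. Bounded-independence derandomization of geometric partitioning with applications to parallel fixed-dimensional linear programming. *Discrete & Computational Geometry*, 18.

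S. Gupta, B. Huang, B. Saha, Y. Xu, and C. Ye. 2025. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.

Y. Hao, D. Angluin, and R. Frank. 2022. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. *TACL*, 10.

D. Haussler and E. Welzl. 1987. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2.

W. Hesse, E. Allender, and D. A. M. Barrington. 2002. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences*, 65.

Z. Huang and G. Chen. 2026. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055.

R. Impagliazzo, R. Paturi, and M. Saks. 1997. Size–depth tradeoffs for threshold circuits. *SIAM Journal on Computing*, 26.

T. Leighton. 1985. Tight bounds on the complexity of parallel sorting. *IEEE Transactions on Computers*, C-34.

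W. Maass. 1997. Bounds for the computational power and learning complexity of analog neural nets. *SIAM Journal on Computing*, 26.

J. Matoušek. 1995. Approximations and optimal geometric divide-and-conquer. *Journal of Computer and System Sciences*, 50.

W. Merrill and A. Sabharwal. 2023a. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*, 11.

W. Merrill and A. Sabharwal. 2023b. A logic for expressing log-precision transformers. In *NeurIPS*.

W. Merrill and A. Sabharwal. 2025. Exact expressive power of transformers with padding. In *NeurIPS*.

W. Merrill, A. Sabharwal, and N. A. Smith. 2022. Saturated transformers are constant-depth threshold circuits. *TACL*, 10. arXiv:2106.16213.

S. Muroga. 1965. Lower bounds of the number of threshold functions and a maximum weight. *IEEE Transactions on Electronic Computers*, EC-14.

S. Muroga, I. Toda, and S. Takasu. 1961. Theory of majority decision elements. *Journal of the Franklin Institute*, 271.

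L. Strobl. 2023. Average-hard attention transformers are constant-depth uniform threshold circuits. arXiv:2308.03212.

A. Svete, W. Merrill, R. Cotterell, and A. Sabharwal. 2026. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. In *ICML*. arXiv:2605.30523.
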